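# On the Complexity of Geometric Alignment in Low Doubling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric alignment asks for the rigid transformation that minimizes the earth mover's distance between two weighted point sets in $\mathbb R^d$. Ding and Ye showed that sets of low doubling dimension $\rho$ can be compressed before they are aligned, but the alignment itself was left to a heuristic. We determine how far a fixed doubling dimension makes the problem tractable when $d$ is unrestricted. We prove that isometry of finite metric spaces of fixed doubling dimension can be decided in polynomial time, using a Jordan-type theorem for their isometry groups. Together with a new compression that is stable under noise, this gives a polynomial-time $n^{O(1)}$-approximation for aligning $n$-point sets of equal total weight. A polynomial ratio is unavoidable unless P = NP, even for $\rho=1$. Finally, for every $\rho\ge4$, additive error $\epsilon$ times the squared diameter can be achieved in time $\exp(\tilde O(\epsilon^{-\rho/2}))$ times a polynomial. The exponent $\rho/2$ is optimal unless 3SAT has strongly subexponential algorithms.

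## 1 Introduction

To align two geometric patterns is to move one of them rigidly until it is as close as possible to the other. The patterns are weighted point sets, and closeness is commonly measured by the Earth Mover's Distance (EMD). The problem arose in two and three dimensions (Cohen and Guibas 1999). It now also appears in high dimension, for instance in matching the word embeddings of two languages or the embeddings of two biological networks.

The known approximation algorithms are exponential in the ambient dimension $d$. Ding and Ye (2019) proposed to use the doubling dimension $\rho$ of the data instead. They proved that both patterns can be compressed to $(2/\epsilon)^\rho$ points at a small loss. Their guarantee assumes that the compressed instance is then solved well, and they solve it by local search. This leaves the underlying question open: *does low doubling dimension make alignment tractable?*

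We answer it in three parts. Below, $\rho$ is fixed, $d$ is arbitrary, $n$ is the number of points, and $\Delta$ is the larger diameter.

**(1) Exact alignment takes polynomial time.** We compute all isometries between two finite metric spaces of doubling dimension $\rho$ in polynomial time (Theorem 1). To our knowledge, the best previous bound was the quasi-polynomial bound for general graph isomorphism.

**(2) The best approximation ratio is $n^{\Theta(1)}$.** For arbitrary weights with equal totals, we obtain the ratio $O(n^{35})$ in polynomial time (Theorem 3). The ratio $n^{1/401}$ is NP-hard even for unit weights and $\rho=1$. With unequal totals, every finite ratio is NP-hard (Theorem 5). In particular, the approximation schemes for fixed ambient dimension have no analogue for fixed doubling dimension.

**(3) The exponent for additive error is $\rho/2$.** Let $c>1$, or let $c=1$ and $\rho\ge4$. The cost $c\cdot\mathrm{OPT}+\epsilon\Delta^2$ can be reached in time $\exp(\tilde O(\epsilon^{-\rho/2}))$ times a polynomial (Theorem 4). A smaller exponent, for any constant $c$, would solve 3SAT with $\ell$ clauses in time $2^{O(\ell^\gamma)}$ for some $\gamma<1$ (Theorem 5).

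Section 1.1 gives the definitions, and Section 1.2 discusses earlier work and our approach. Sections 2 and 3 contain the algorithms and their time complexities. Section 4 proves the lower bounds.

### 1.1 Preliminaries

**Definition 1 (Earth Mover's Distance).** Let $A,B\subset\mathbb R^d$ be finite sets with positive weights $\mu,\nu$ and total weights $W_A,W_B$. A *flow* is a nonnegative matrix $(f_{ab})$ with row sums at most $\mu(a)$, column sums at most $\nu(b)$, and total $\min\{W_A,W_B\}$. We put
$$\mathcal{EMD}(A,B)=\frac1{\min\{W_A,W_B\}}\min_f\sum_{a,b}f_{ab}\|a-b\|^2 .$$

**Definition 2 (Geometric Alignment).** A *rigid transformation* is a map $\mathcal T(x)=Rx+v$ with $R$ orthogonal. We seek $\mathrm{OPT}=\min_{\mathcal T}\mathcal{EMD}(A,\mathcal T(B))$. The instance is *balanced* if $W_A=W_B$, and we then normalize both totals to 1.

Throughout, $|A|,|B|\le n$. Note that $\mathrm{OPT}\le4\Delta^2$. For a fixed flow, the best $\mathcal T$ is given by orthogonal Procrustes analysis. Inputs are rational, and "polynomial" refers to the input length. We count arithmetic operations and treat square roots and singular value decompositions as exact.

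**Definition 3 (Doubling Dimension).** A metric space has doubling dimension at most $\rho$ if, for every $r$, each closed ball of radius $2r$ is covered by at most $2^\rho$ closed balls of radius $r$.

We assume that $\lambda=2^\rho$ is an integer, since it counts balls. Iterating the definition gives the following packing bound.

> **(P)** A ball of radius $r$ is covered by $\lambda^i$ balls of radius $2^{-i}r$. Hence it contains at most $\lambda^i$ points with pairwise distances greater than $2^{1-i}r$.

In particular, every subset has doubling dimension at most $2\rho$. We write $\operatorname{dist}(C,C')$ for the least distance between two sets and $d_H(C,C')$ for their Hausdorff distance.

Let $\Gamma_t$ be the class of finite groups whose nonabelian composition factors have order at most $t$. It is closed under subgroups, quotients and extensions. A *coset* of bijections $\Omega\to\Omega'$ is a set $\sigma G$ with $G\le\mathrm{Sym}(\Omega)$. It is stored as $\sigma$ and polynomially many generators of $G$.

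**Proposition 1 (Luks 1982; Babai, Cameron and Pálfy 1982).** *Fix $t$. Given colorings of the ordered pairs of $\Omega$ and of $\Omega'$, and a coset $\sigma G$ with $G\in\Gamma_t$, one can compute the set of color-preserving members of $\sigma G$ in polynomial time. This set is empty or a coset.*

### 1.2 Existing Results and Our Approach

For alignment under EMD, Cabello et al. (2008) gave a $(2+\epsilon)$-approximation in the plane. Klein and Veltkamp (2005) obtained a ratio exponential in $d$, and Ding and Xu (2017) gave an approximation scheme for constant $d$. The compression of Ding and Ye (2019) was extended to outliers by Ding, Liu and Ye (2022). Followed by exhaustive search, it reaches $\mathrm{OPT}+\epsilon\Delta^2$ in time $\exp(\tilde O(\epsilon^{-\rho}))$ times a polynomial.

Any finite ratio requires deciding whether two sets are congruent. This problem is fixed-parameter tractable in $d$ (see Arvind and Rattan 2016). For unrestricted $d$ it is as hard as graph isomorphism (Akutsu 1998), and it takes quasi-polynomial time (Babai 2016). In doubling spaces, Allair and Vigneron (2020) study the search for a small pattern inside a large set.

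Luks's algorithm for graphs of bounded degree does not apply directly, because a doubling space need not have a canonical connected graph of bounded degree. A regular polygon together with its center is an example. We instead bound the composition factors of the isometry group, by the trace argument used for quasirandom groups (Gowers 2008). We then follow Luks's layer-by-layer method at each scale. Grohe and Neuen (2024) use a sequence of partitions in a similar way for tournaments.

Noise causes a second difficulty: two nearly congruent sets can have quite different nets. We design a compression under which they become exactly isometric and remain doubling. It uses a weighted form of graph cores (Seidman 1983) and an interleaving argument of the kind familiar from hierarchical clustering (Carlsson and Mémoli 2010).

The additive scheme uses Maurey's sampling method followed by enumeration, as in Barman (2015). The lower bounds use a geometric form of the parity gadget of Cai, Fürer and Immerman (1992).

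## 2 The Algorithms and Analysis

### 2.1 Exact Alignment

Jordan's theorem states that a finite subgroup of $GL_k(\mathbb C)$ has an abelian normal subgroup whose index is bounded in terms of $k$. We transfer one of its consequences to doubling spaces.

**Lemma 1.** *For every $\rho$ there is $t(\rho)$ such that the isometry group of every finite metric space of doubling dimension at most $\rho$ belongs to $\Gamma_{t(\rho)}$.*

*Proof.* Let $S$ be a nonabelian composition factor of the isometry group. Choose a subgroup $H$ of least order that has a quotient $H/N\cong S$, and a point $x$ moved by $H$. The stabilizer $H_x$ is a proper subgroup, so $H_xN\ne H$ by minimality. Hence the set $Y$ of $N$-orbits in $Hx$ has at least two elements. The least distance between orbits is a metric on $Y$, and $S$ acts on $Y$ transitively by isometries.

Let $D$ be the diameter of $Y$. Every orbit in $Y$ meets $Ball(x,D)$, which is covered by $\lambda^3$ balls of radius $D/8$. So at least $|Y|/\lambda^3$ orbits are pairwise within $D/4$. By transitivity, all balls of radius $D/4$ in $Y$ have the same size $b\ge|Y|/\lambda^3$.

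Let $P$ be the $Y\times Y$ matrix whose entry is $1/b$ for pairs within $D/4$ and 0 otherwise. It is symmetric, and $P\mathbf 1=\mathbf 1$. Put $Q=P-\mathbf 1\mathbf 1^T/|Y|$. Then $Q^3=P^3-\mathbf 1\mathbf 1^T/|Y|$, and each column of $Q$ has squared norm at most $1/b$. If $y,z$ are at distance $D$, then $P^3(y,z)=0$, so
$$\frac1{|Y|}=|\langle Q\mathbf e_y,\,Q\,Q\mathbf e_z\rangle|\le\frac{\|Q\|}{b}.$$
Thus $Q$ has an eigenvalue of absolute value at least $\lambda^{-3}$. Since $\|Q\|_F^2\le|Y|/b\le\lambda^3$, its eigenspace $V$ has dimension at most $\lambda^9$.

The action of $S$ commutes with $Q$, so it preserves $V$. The only $S$-invariant vectors are the constants, and $Q\mathbf 1=0$. Hence $S$ acts nontrivially on $V$, and faithfully because it is simple. The only abelian normal subgroup of $S$ is trivial, so Jordan's theorem bounds $|S|$ in terms of $\lambda^9$. ∎

**Theorem 1.** *Fix $\rho$. Given finite metric spaces $X,X'$ of doubling dimension at most $\rho$, the set $\mathrm{Iso}(X,X')$ of isometries from $X$ onto $X'$ can be computed in polynomial time. Consequently, for a balanced instance of doubling dimension at most $\rho$, one can find an alignment of cost zero, or report that none exists, in polynomial time.*

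*Proof.* An *$r$-component* of a space is a connected component of the graph joining points at distance at most $r$. Let $r$ run in increasing order through the distances occurring in $X$ or $X'$. For each $r$ we tabulate $\mathrm{Iso}(D,D')$ for all $r$-components $D,D'$ taken from either space. The case $r=0$ is trivial, and the last value gives $\mathrm{Iso}(X,X')$.

Let $r>0$ and call the $(r/2)$-components *pieces*. Their isometries are already tabulated. A piece $C$ is *attached* to a point $x$ of the same space if $\operatorname{dist}(x,C)\le r$. By (P), at most $\lambda^2$ pieces are attached to any point.

Fix $r$-components $D,D'$ and a piece $D_0\subseteq D$, and try each piece $D'_0\subseteq D'$. Let $D_{i+1}$ be the union of the pieces attached to points of $D_i$, and define $D'_{i+1}$ likewise. Let $I_i$ be the set of isometries $D_i\to D'_i$ that map $D_0$ onto $D'_0$. We know $I_0$, and $\mathrm{Iso}(D,D')$ is the union of the sets $I_n$ over all choices of $D'_0$. A member of $I_{i+1}$ maps pieces onto pieces, so it restricts to a member of $I_i$. It remains to compute $I_{i+1}$ from $I_i$.

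Call a piece *new* if it lies in $D_{i+1}\setminus D_i$. Give each point its own copies of the new pieces attached to it:
$$\Omega=D_i\ \sqcup\bigsqcup_{x\in D_i}\ \ \bigsqcup_{C\text{ new, attached to }x}\{x\}\times C .$$
Define the surjection $p:\Omega\to D_{i+1}$ by $p(x)=x$ and $p(x,y)=y$. Define $\Omega'$ and $p'$ likewise. Let $K$ consist of the bijections $\Omega\to\Omega'$ that agree on $D_i$ with some $\phi\in I_i$ and map each $\{x\}\times C$ isometrically onto some $\{\phi(x)\}\times C'$.

A map $\phi\in I_i$ extends to a member of $K$ exactly when, for every $x$, the new pieces attached to $x$ and to $\phi(x)$ have the same multiset of isometry types. We find these maps by Lemma 1 and Proposition 1, coloring $(x,x)$ with that multiset. If there are none, then $I_{i+1}$ is empty.

Otherwise $K=\sigma G$, where $G$ is the analogous group of bijections $\Omega\to\Omega$. Restriction maps $G$ onto a group of isometries of $D_i$. The kernel is a direct product of wreath products $\mathrm{Iso}(C,C)\wr S_k$ with $k\le\lambda^2$. The table gives generators of the kernel, and we add one extension of each generator of the image. By Lemma 1, $G\in\Gamma_t$ for $t=\max\{t(2\rho),(\lambda^2)!\}$.

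Color each pair of $\Omega$ by the distance between its images under $p$, do the same for $\Omega'$, and apply Proposition 1 to $K$. A color-preserving member of $K$ preserves the color zero, so it descends to $D_{i+1}$ and gives a member of $I_{i+1}$. Conversely, each $\psi\in I_{i+1}$ arises from the map $x\mapsto\psi(x)$, $(x,y)\mapsto(\psi(x),\psi(y))$. This computes $I_{i+1}$.

In total there are $O(n^5)$ calls to Proposition 1, on sets of size $O(n^2)$. For the last statement, every isometry between subsets of $\mathbb R^d$ extends to a rigid transformation. So $\mathrm{OPT}=0$ exactly when some isometry $B\to A$ preserves the weights, and one more call finds it. ∎

### 2.2 A Stable Compression

**Definition 4 (Separated Partition).** For $\tau>0$, a partition of a finite pseudometric space is *$\tau$-separated* if any two distinct parts satisfy
$$\operatorname{dist}(C,C')>\tau+\min\{\operatorname{diam}C,\operatorname{diam}C'\}.$$

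**Lemma 2.** *(a) Every finite pseudometric space $X$ has a $\tau$-separated partition $\mathcal P_\tau(X)$ that refines all the others. It is computable in polynomial time, and its parts have diameter at most $|X|^2\tau$.*

*(b) Suppose $X$ is a subset of a metric space of doubling dimension at most $\rho$. Then every metric $\delta$ on $\mathcal P_\tau(X)$ with $d_H\le\delta\le3d_H$ has doubling dimension at most $5\rho+1$.*

*Proof.* (a) Start with singletons, and merge two parts whenever they violate the condition. Subsets of distinct parts of a $\tau$-separated partition never violate it. So the result refines every such partition.

The bound $\operatorname{diam}C+\tau\le|C|^2\tau$ holds throughout. Indeed, when parts of sizes $k\le k'$ merge, the diameter of the union plus $\tau$ is at most $(k^2+k'^2+k^2)\tau\le(k+k')^2\tau$.

(b) Take a family of parts with pairwise $\delta$-distances greater than $r$, all within $\delta$-distance $2r$ of a part $C_0$. Fix $x_0\in C_0$, and choose $x_C\in C\cap Ball(x_0,2r)$ for each member $C$.

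If two members both have diameter at least $r/6$, separation gives $\operatorname{dist}(x_C,x_{C'})>r/6$. If both have smaller diameter, the same follows from
$$r/3<d_H(C,C')\le\operatorname{dist}(x_C,x_{C'})+r/6.$$
By (P), each of these two kinds has at most $\lambda^5$ members. A maximal family therefore covers the $\delta$-ball with at most $2\lambda^5$ balls of radius $r$. ∎

By (a), $\mathcal P_\tau(X)$ becomes coarser as $\tau$ grows.

To *round* $k$ numbers with tolerance $\theta$, sort them, split the list at every gap larger than $\theta$, and replace each number by the largest one in its group. Numbers within $\theta$ of each other receive the same value, and each group has width at most $k\theta$.

For the rest of Section 2 the instance is balanced. Since $n$ is only an upper bound on the sizes, we assume $n\ge100$. The *compression at scale $s$* uses the parameters
$$m=s^{-2},\qquad \eta=5ns,\qquad g=2n^2\eta,$$
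and has three steps.

1. For $0\le i\le2n+2$, call $S\subseteq A$ *$i$-dense* if $\mu(S\cap Ball(a,2is))\ge(2n+4-i)m$ for all $a\in S$. Unions of $i$-dense sets are $i$-dense. The largest one, $A_i$, is found by repeatedly deleting points that violate the condition. Define $B_i$ likewise. The sets $A_i$ increase with $i$, so some odd $i$ has $A_{i-1}=A_{i+1}$. Put $A^*=A_i$ and $B^*=B_i$.

2. Two consecutive partitions among $\mathcal P_{g+8\eta l}(A^*)$, $0\le l\le n$, coincide. Let $\tau$ be the midpoint of their parameters. Put $\mathcal A=\mathcal P_\tau(A^*)$ and $\mathcal B=\mathcal P_\tau(B^*)$, and call the parts *clusters*.

3. Collect in one list the Hausdorff distances between distinct clusters of $\mathcal A$ and between distinct clusters of $\mathcal B$. Round them with tolerance $2\eta$ and add $g$. Call the resulting distances $\delta$. Also round the weights of all clusters, in one list, with tolerance $m$. Call the results *labels*.

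**Lemma 3.** *(a) Every cluster has diameter at most $n^6s$. Distinct clusters of $\mathcal A$, or of $\mathcal B$, are more than $g$ apart. Moreover, $\mu(A\setminus A^*)\le3n^2m$.*

*(b) $(\mathcal A,\delta)$ and $(\mathcal B,\delta)$ are metric spaces of doubling dimension at most $5\rho+1$.*

*(c) If $\mathcal{EMD}(A,B)\le1$, there is a bijection $\phi^*:\mathcal A\to\mathcal B$ that preserves $\delta$ and the labels and satisfies $d_H(C,\phi^*C)\le\eta$ for all $C$.*

*Proof.* (a) We have $g\le\tau\le3n^2\eta$, so the diameters are at most $15n^5s\le n^6s$. A point of weight at least $(2n+4)m$ is an $i$-dense set by itself, which gives the last claim.

(b) At most $n^2$ distances are rounded, so $d_H+g\le\delta\le d_H+2g$ for distinct clusters. These bounds imply the triangle inequality. As $d_H>g$, they also give $\delta\le3d_H$, and Lemma 2 applies.

(c) Fix an optimal flow, and call $(a,b)$ *short* if $\|a-b\|\le s$. The other pairs carry total flow at most $m$.

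For $k\le2n+1$, let $S$ be the set of points of $B$ within $s$ of $A_k$. We claim that $S\subseteq B_{k+1}$. Take $b\in S$ and a point $a\in A_k$ within $s$ of it. All but at most $m$ of the weight of $A_k\cap Ball(a,2ks)$ travels on short pairs, and this weight arrives in $S\cap Ball(b,2(k+1)s)$. So $S$ is $(k+1)$-dense, as claimed. The same holds with $A$ and $B$ exchanged. Since $A_{i-1}=A^*=A_{i+1}$,
$$a\in A^*\iff b\in B^*\qquad\text{for every short pair }(a,b).\tag{1}$$

For $a\in A^*$, the set $A^*\cap Ball(a,2is)$ has weight more than $m$, so one of its points lies in a short pair. By (1), $\operatorname{dist}(a,B^*)\le(2i+1)s\le\eta$. The same holds for points of $B^*$. Hence
$$Z=\{(a,b)\in A^*\times B^*:\|a-b\|\le\eta\}$$
projects onto both $A^*$ and $B^*$.

The two projections induce pseudometrics $d_A,d_B$ on $Z$ that differ by at most $2\eta$. So a partition that is $(\tau'+4\eta)$-separated for one of them is $\tau'$-separated for the other. By Lemma 2, each partition in the list
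$$\mathcal P_{\tau-4\eta}(Z,d_A),\qquad\mathcal P_\tau(Z,d_B),\qquad\mathcal P_{\tau+4\eta}(Z,d_A)$$
refines the next. Separated partitions keep elements at distance zero together. Thus the middle partition is the pullback of $\mathcal B$, and by the choice of $\tau$ both outer ones are the pullback of $\mathcal A$.

All three therefore coincide. This gives a bijection $\phi^*$ with $a\in C\iff b\in\phi^*C$ for all $(a,b)\in Z$. In particular $d_H(C,\phi^*C)\le\eta$. So $\phi^*$ changes Hausdorff distances by at most $2\eta$, and it preserves $\delta$.

By (1), a short pair with an end in $C$ or in $\phi^*C$ lies in $Z$, and hence in $C\times\phi^*C$. Thus $|\mu(C)-\nu(\phi^*C)|\le m$, and the labels agree. ∎

### 2.3 Approximate Alignment

Apply the compression at the scales $s_j=n^{6j}$ for $0\le j\le J$, where $J$ is the least positive integer with $s_J\ge\Delta$. A subscript $j$ marks the objects of *level* $j$. Clusters of different levels count as different objects, even if they are equal as sets.

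Level 0 is empty, because its density thresholds exceed the total weight. At level $J$ we have $\mathcal A_J=\{A\}$. The set $A^*_j$ is $i$-dense at scale $s_{j+1}$ for every $i\ge1$, so $A^*_j\subseteq A^*_{j+1}$. A cluster of level $j<J$ has diameter at most $s_{j+1}<g_{j+1}$, so it lies in a unique cluster of level $j+1$, its *parent*. The clusters of $A$ thus form a tree. Its leaves are disjoint sets, so there are at most $n$ of them. The same is true for $B$.

Approximately preserving distances is not enough to recover a rotation with proportional error. We therefore also use the matrix $|M|=(M^TM)^{1/2}$. For real matrices of equal shape,
$$\min_R\|M-RM'\|_F\ \le\ \big\||M|-|M'|\big\|_F\ \le\ \sqrt2\,\min_R\|M-RM'\|_F,\tag{2}$$
where $R$ ranges over orthogonal matrices (see Lemma 6 in the Appendix).

Choose a point $a_C$ in each leaf $C$ of $A$, and a point $b_{C'}$ in each leaf $C'$ of $B$. Fix a leaf $C_0$ of $A$ of lowest level. For each leaf $C_0'$ of $B$, run the following *trial*.

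* Let $M_A$ have the column $(a_C-a_{C_0})/s_{j+1}$ for each leaf $C$, where $j$ is the level of $C$. Define $M_B$ likewise from $b_{C'_0}$. Round the entries of $|M_A|$ and $|M_B|$, in one list, with tolerance $n$.
* Find a bijection $\phi$ between the trees that is a $\delta$-isometry on every level and preserves labels, parents and the rounded entries. Abandon the trial if there is none.
* Order the columns of $M_B$ according to $\phi$, and take an orthogonal $R$ minimizing $\|M_A-RM_B\|_F$. Return $\mathcal T(b)=a_{C_0}+R(b-b_{C_0'})$.

**Theorem 2.** *If $\mathrm{OPT}\le1$, then some trial returns $\mathcal T$ with $\mathcal{EMD}(A,\mathcal T(B))\le90n^{35}$.*

*Proof.* The trees and $|M_B|$ are unchanged by a rigid motion of $B$. So we may assume that $B$ is in an optimal position, and Lemma 3 gives a bijection $\phi^*$ on every level.

Let $D$ be the parent of a cluster $C$ of level $j$. A point of $C$ is within $\eta_j$ of $\phi^*C$ and within $\eta_{j+1}$ of $\phi^*D$. Since $\eta_j+\eta_{j+1}<g_{j+1}$, the parent of $\phi^*C$ is $\phi^*D$. Thus $\phi^*$ is an isomorphism of the trees.

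Consider the trial with $C_0'=\phi^*C_0$. For a leaf $C$ of level $j$ we have $\|a_C-b_{\phi^*C}\|\le\eta_j+s_{j+1}\le2s_{j+1}$. Since $C_0$ has the lowest level, corresponding columns of $M_A$ and $M_B$ differ by at most 4. By (2), corresponding entries of $|M_A|$ and $|M_B|$ differ by at most $4\sqrt{2n}\le n$. So $\phi^*$ meets all the requirements, and the trial finds some $\phi$.

Under $\phi$, corresponding entries differ by at most $2n^3$. By (2), $\|M_A-RM_B\|_F\le2n^4$. Hence $\|a_C-\mathcal T(b_{\phi C})\|\le2n^4s_{j+1}$ for every leaf $C$ of level $j$. Every cluster contains a leaf of the same or a lower level. Adding the two diameters gives
$$\|a-\mathcal T(b)\|\le3n^4s_{j+1}\qquad\text{for all }D\in\mathcal A_j,\ a\in D,\ b\in\phi D.\tag{3}$$

We now build a flow. Process the levels $j=1,\dots,J$ in order, and within a level process each $D\in\mathcal A_j$. While both $D$ and $\phi D$ contain a point with unused weight, send as much as possible between two such points. Each move exhausts a point, so there are at most $2n$ moves altogether. After level $J$ all weight is used.

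Since $\phi$ preserves parents, all flow sent up to level $j$ that touches $D\in\mathcal A_j$ or $\phi D$ runs between these two clusters. Their labels agree, so the weight left in $D$ is at most $|\mu(D)-\nu(\phi D)|\le2nm_j$. By Lemma 3(a), the total weight left in $A$ after level $j$ is at most $5n^2s_j^{-2}$. This also holds for $j=0$.

By (3), a move at level $j$ therefore costs at most
$$5n^2s_{j-1}^{-2}\cdot9n^8s_{j+1}^2=45n^{34}.$$
Summing over the moves completes the proof. ∎

To remove the assumption $\mathrm{OPT}\le1$, we guess the unit of length. Let $q$ be the least common denominator of the coordinates and the normalized weights.

> **Algorithm 1: Approximate Alignment**
>
> **Input:** a balanced instance $(A,B)$ of doubling dimension at most $\rho$.
>
> 1. If Theorem 1 finds an alignment of cost zero, return it.
> 2. For each power of two $u$ with $(16\Delta^2q^5)^{-1}\le u^2\le16\Delta^2$, take $u$ as the unit of length and build the two trees.
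> 3. For each such $u$, run all the trials.
> 4. Return the transformation with the smallest EMD.

## 3 The Time Complexity

We first analyze Algorithm 1, and then bound the time needed for an additive guarantee.

**Theorem 3.** *For every fixed $\rho$, Algorithm 1 runs in polynomial time and returns $\mathcal T$ with $\mathcal{EMD}(A,\mathcal T(B))=O(n^{35})\cdot\mathrm{OPT}$. The constant in the ratio is absolute.*

*Proof.* Step 1 is polynomial by Theorem 1. In Step 2, the numbers of units and of levels are $O(\log q+|\log\Delta|+1)$, and each compression is polynomial.

In Step 3, Theorem 1 and Lemma 3(b) give the $\delta$-isometries of each level. Their product is empty or a coset of a group in $\Gamma_{t(5\rho+1)}$. Labels, parents and rounded entries are colors of ordered pairs of clusters. So one call to Proposition 1 finds $\phi$. Step 4 solves polynomially many minimum-cost flow problems.

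For the ratio, suppose $\mathrm{OPT}>0$. By integrality, some optimal flow has all its positive entries at least $1/q$. Its support contains pairs $(a,b)$ and $(a',b')$ with $\|a-a'\|\ne\|b-b'\|$, since otherwise it would be the graph of a weight-preserving isometry. The squares of these distances differ by at least $q^{-2}$, so the distances differ by at least $1/(2\Delta q^2)$. Under any rigid transformation, one of the two pairs then has length at least $1/(4\Delta q^2)$.

Hence $\mathrm{OPT}\ge(16\Delta^2q^5)^{-1}$, and some $u$ in Step 2 satisfies $\mathrm{OPT}\le u^2<4\,\mathrm{OPT}$. Theorem 2 gives the cost $360n^{35}\,\mathrm{OPT}$. ∎

For additive error the instance need not be balanced. Scale so that $\Delta=1$ and $\min\{W_A,W_B\}=1$, and translate each set so that it contains the origin. Let $\|\cdot\|_*$ denote the sum of the singular values.

**Lemma 4.** *Let $\rho\ge4$, and let $(a,b)$ have any distribution on $A\times B$. Put $M=\mathbb E\,ab^T$, and let $\hat M$ be the average of $ab^T$ over $k\ge2$ independent samples. Then $\mathbb E\|M-\hat M\|_*=O(k^{-2/\rho}\log k)$.*

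*Proof.* Let $V_0=\{0\}$. For $j\ge1$, let $V_j$ be spanned by $V_{j-1}$ and the centers of a cover of $A$ by $2^{\rho j}$ balls of radius $2^{-j}$. Let $P_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$. It has rank at most $2^{\rho j}$. Every $a\in A$ satisfies $a=\sum_jP_ja$ and $\|P_ja\|\le2^{1-j}$. Define $Q_l$ in the same way for $B$.

Consider the block $P_j(M-\hat M)Q_l$. Its rank is at most $2^{\rho\min\{j,l\}}$, and its expected Frobenius norm is at most $2^{2-j-l}k^{-1/2}$. Its norm $\|\cdot\|_*$ is at most the square root of its rank times its Frobenius norm, and is also at most $2\cdot2^{2-j-l}$. Summing over the blocks gives
$$\mathbb E\|M-\hat M\|_*\le16\sum_{j\ge1}4^{-j}\min\{2,\ 2^{\rho j/2}k^{-1/2}\}.$$
Since $\rho\ge4$, each of the $O(\log k)$ terms with $2^j\le k^{1/\rho}$ is at most $k^{-2/\rho}$. The other terms sum to $O(k^{-2/\rho})$. ∎

**Theorem 4.** *Fix $\rho$ and $c$, where either $c>1$, or $c=1$ and $\rho\ge4$. For $0<\epsilon<1/2$, an alignment of cost at most $c\cdot\mathrm{OPT}+\epsilon\Delta^2$ can be found deterministically in time $\exp(\epsilon^{-\rho/2}\operatorname{polylog}(1/\epsilon))$ times a polynomial.*

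*Proof.* As in Ding and Ye (2019), move each weight to a net point within distance $r$. This gives subsets $S_A,S_B$ of size at most $K=(4/r)^\rho$. Flows pass to the compressed instance by summing, and pass back by splitting in proportion to the weights. By Minkowski's inequality, $\sqrt{\mathcal{EMD}}$ changes by at most $2r$ for every $\mathcal T$.

Suppose $c>1$. The flow polytope of $(S_A,S_B)$ has $K^{O(K)}$ vertices. Procrustes analysis at each vertex solves the compressed instance exactly. The cost on $(A,B)$ is then at most
$$(\sqrt{\mathrm{OPT}}+4r)^2\le c\cdot\mathrm{OPT}+\tfrac{16c}{c-1}r^2,$$
so $r=\Theta(\sqrt\epsilon)$ suffices.

Suppose $c=1$, and take $r=\epsilon$. View the flow of an optimal alignment of $(S_A,S_B)$ as a distribution, with means $\bar a,\bar b$ and cross moment $M$. Its cost under $\mathcal T(x)=Rx+v$ is
$$\mathbb E\|a\|^2+\mathbb E\|b\|^2+\big(\|v\|^2-2\langle M,R\rangle-2\langle\bar a-R\bar b,v\rangle\big).$$
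For this or any other distribution on $A\times B$, a minimizer has $\|v\|\le2$.

Replace the distribution by $k$ samples with means $\hat a,\hat b$. Uniformly over all $\mathcal T$ with $\|v\|\le2$, the term in parentheses changes by at most
$$2\|M-\hat M\|_*+4\|\bar a-\hat a\|+4\|\bar b-\hat b\|.$$
The errors in the means have expectation at most $k^{-1/2}$. By Lemma 4, the whole expression has expectation $O(\epsilon)$ for $k=\lceil(\epsilon^{-1}\log_2\epsilon^{-1})^{\rho/2}\rceil$.

Thus the Procrustes solution of some $k$ pairs from $S_A\times S_B$ is within $O(\epsilon)$ of the compressed optimum. Enumerate all $K^{2k}$ sequences of pairs and keep the best transformation. Since $\mathrm{OPT}\le4$, its cost on $(A,B)$ is $\mathrm{OPT}+O(\epsilon)$. Rescaling $\epsilon$ finishes the proof. ∎

## 4 The Lower Bounds

All our lower bounds come from one construction. A *parity system* consists of $N\ge2$ equations $x_ix_jx_k=\beta$ over $\{\pm1\}$, each on three distinct variables. Let $U$ be the least number of equations violated by an assignment.

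**Lemma 5.** *Fix an integer $\lambda=2^\rho\ge2$, and let $h=\lceil\log_2N\rceil$. From a parity system one can construct, in polynomial time, two sets $A,B$ of $n=N(h+4)$ integer points with unit weights. Both have doubling dimension at most $\rho$, and*
$$\Delta=O(N^{1/\rho}\log^2N),\qquad U/16\le n\cdot\mathrm{OPT}\le16\,U .$$

*Proof.* **Construction.** Assign the equations to distinct leaves of a complete $\lambda$-ary tree of height $L=\lceil\log_\lambda N\rceil$. Use orthonormal vectors $\mathbf e_i$ for the variables, $\mathbf e_w$ for the tree nodes, and one more vector $\mathbf e_0$. Let $z_1<\dots<z_{2h}$ be the smallest nonnegative integers whose base-4 digits are all 0 or 1. Put $z=z_{2h}=O(h^2)$ and $\omega=61z$.

To an equation $E$, say $x_ix_jx_k=\beta$, we associate three things.

* The *tetrahedra* are $T_E^{\pm1}=\{5\sigma_1\mathbf e_i+2\sigma_2\mathbf e_j+\sigma_3\mathbf e_k:\ \sigma\in\{\pm1\}^3,\ \sigma_1\sigma_2\sigma_3=\pm1\}$. The edges at each vertex have lengths $2\sqrt5$, $2\sqrt{26}$ and $2\sqrt{29}$. These are less than 11 and differ pairwise by more than $1/2$.
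* The *tag* is $F_E=\{20(2z+z_{2l-u_l})\mathbf e_0:1\le l\le h\}$, where the string $u\in\{0,1\}^h$ is different for each equation.
* The *position* is $p_E=\omega\sum_{l=1}^L2^l\mathbf e_{w_l}$, where $w_l$ is the ancestor at height $l-1$ of the leaf of $E$.

The *gadgets* are $A_E=p_E+(T_E^\beta\cup F_E)$ and $B_E=p_E+(T_E^{+1}\cup F_E)$. Let $A=\bigcup_EA_E$ and $B=\bigcup_EB_E$.

Before the positions are added, all points of all tetrahedra and tags are within $\omega$ of each other. Suppose two leaves have their lowest common ancestor at height $l$. Then squared distances between their gadgets lie in $[D_l^2,D_l^2+\omega^2]$, where $D_0=0$ and $D_{l+1}^2=4D_l^2+8\omega^2$. Hence $\Delta=O(2^L\omega)$, as claimed.

**Doubling dimension.** We split $A$ recursively down to singletons. Each split has at most $\lambda$ parts, and the distance between any two parts is at least twice the diameter of every part.

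* First split along the tree, using $D_{l+1}\ge2\sqrt{D_l^2+\omega^2}$.
* Split a gadget into its tetrahedron and its tag. They have diameter at most $20z$ and are at least $40z$ apart.
* Split a tetrahedron by $\sigma_1$, using $2\sqrt{26}\ge4\sqrt5$, and then into points.
* Split a subset of a tag by the highest base-4 digit, say digit $l$, in which its numbers $z_i$ differ. In units of 20, the parts have diameter at most $4^l/3$ and are at least $2\cdot4^l/3$ apart.

Given a ball of radius $2r$ with more than one point, take the smallest set of this hierarchy that contains it. The center lies in one part of that set, and the ball meets another part. So every part has diameter at most $r$, and $\lambda$ balls of radius $r$ suffice. The same argument applies to $B$.

**Upper bound on OPT.** Given an assignment, map $\mathbf e_i\mapsto x_i\mathbf e_i$ for each variable and fix the other basis vectors. If $E$ is satisfied, this maps $B_E$ onto $A_E$. Otherwise it remains to change $\sigma_3$ at four vertices, at total cost 16.

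**Lower bound on OPT.** Fix $\mathcal T(x)=Rx+v$ and an optimal flow, which we may take to be a perfect matching. Call $E$ *good* if every point of $\mathcal T(B_E)$ is within $1/4$ of its partner. Every other equation contributes more than $1/16$ to the total cost. Let $x_i$ be the sign of $\langle\mathbf e_i,R\mathbf e_i\rangle$, with ties broken arbitrarily. It suffices to show that $x$ satisfies every good equation.

For good $E$, the matching changes distances within $B_E$ by at most $1/2$. Since $\omega+1/2<D_1$, it maps $B_E$ into a single gadget $A_{E'}$, and onto it by counting. A tag point is at least 20 from all other points of its gadget. So the tetrahedron goes to the tetrahedron and the tag goes to the tag.

A tag point $y\mathbf e_0$ has distance $\sqrt{y^2+30}\in[y,y+1]$ from each vertex, and $y$ is a multiple of 20. The matching must therefore preserve $y$. So the tags agree and $E'=E$.

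The matching also preserves the three edge lengths of the tetrahedron. It is thus determined by the image $\xi$ of the vertex $(1,1,1)$. It must be the coordinatewise product $\sigma\mapsto\xi\sigma$, with $\xi_1\xi_2\xi_3=\beta$.

Multiply the error vector at the vertex $\sigma$ by $\sigma_1/4$, and sum over the four vertices. The translation, the position and the other two coordinates cancel, leaving $\|5R\mathbf e_i-5\xi_1\mathbf e_i\|\le1/4$. Hence $x_i=\xi_1$. In the same way $x_j=\xi_2$ and $x_k=\xi_3$, so $E$ is satisfied. ∎

We use the following known results.

* **Nearest codeword.** Given $N_0$ linear equations over $\mathbb F_2$ in at most $N_0$ variables, it is NP-hard to approximate the least number of violated equations within any constant (Arora et al. 1997). It is also NP-hard within $N_0^{1/200}$ (OpenAI 2026; see Gao 2026).
* **Almost-linear reductions.** For every $\zeta>0$, 3SAT with $\ell$ clauses reduces in polynomial time to a system of $\ell^{1+o(1)}$ three-variable linear equations over $\mathbb F_2$. If the formula is satisfiable, some assignment violates at most a $\zeta$ fraction of them. Otherwise every assignment violates at least a third (Moshkovitz and Raz 2010).
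* **Monotone 1-in-3 SAT** is NP-hard (Schaefer 1978).

Any linear system over $\mathbb F_2$ becomes a parity system with the same $U$, as follows. Shorten a long equation by replacing $x_1+x_2$ with a fresh variable $y$ and adding the equation $x_1+x_2+y=0$. Pad a short equation with a fresh variable $y$ that is forced to zero by $y+u+v=0$, $u+w+w'=0$ and $v+w+w'=0$, where $u,v,w,w'$ are also fresh. The least number of violations in the resulting block is 0 if the original equation holds, and 1 otherwise.

**Theorem 5.** *(a) Alignment is NP-hard to approximate within $n^{1/401}$, even for two sets of $n$ points with unit weights and doubling dimension 1.*

*(b) If the total weights may differ, deciding whether $\mathrm{OPT}=0$ is NP-hard in doubling dimension 1.*

*(c) Fix an integer $2^\rho\ge2$, a constant $c\ge1$, and $0<\theta<\rho/2$. Suppose an algorithm reaches the cost $c\cdot\mathrm{OPT}+\epsilon\Delta^2$ on balanced instances of doubling dimension at most $\rho$, in time $\exp(O(\epsilon^{-\theta}))$ times a polynomial. Then 3SAT with $\ell$ clauses can be solved in time $2^{O(\ell^\gamma)}$ for some $\gamma<1$.*

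*Proof.* (a) Apply Lemma 5 with $\lambda=2$ to the nearest codeword problem. Then $n=O(N_0^2\log N_0)$, and the gap shrinks by at most a factor of 256. For large $N_0$ we have $N_0^{1/200}/256>n^{1/401}$. Hardness of every constant ratio needs only the result of Arora et al.

(b) Take an instance of monotone 1-in-3 SAT, and let $-1$ mean true. Apply the construction with $\lambda=2$ and one equation $x_ix_jx_k=-1$ per clause. In $B_E$, raise the weight of the vertex $(1,1,1)$ to 2. In $A_E$, raise to 2 the weights of the three vertices with exactly one sign $-1$.

The cost is zero exactly when $\mathcal T$ maps each point of $B$ to a point of $A$ of at least the same weight. A satisfying assignment gives such a map. Conversely, under such a map every equation is good. By the proof of Lemma 5, the vertex $(1,1,1)$ goes to $(x_i,x_j,x_k)$. This vertex has weight 2, so exactly one variable of the clause is true.

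(c) Use the almost-linear reduction with $\zeta=1/(16000c)$. Passing to a parity system multiplies the number of equations by at most 10. So $N=\ell^{1+o(1)}$, and either $U\le\zeta N$ or $U\ge N/30$. By Lemma 5, correspondingly,
$$c\cdot\mathrm{OPT}\le\frac1{1000(h+4)}\qquad\text{or}\qquad\mathrm{OPT}\ge\frac1{480(h+4)}.$$
The algorithm distinguishes these cases when $\epsilon=1/(1000(h+4)\Delta^2)$. For this value, $\epsilon^{-\theta}\le\ell^{2\theta/\rho+o(1)}$, and $2\theta/\rho<1$. ∎

## 5 Conclusion

A fixed doubling dimension makes exact alignment of balanced instances polynomial in every ambient dimension, and makes their best approximation ratio $n^{\Theta(1)}$ unless P = NP. So a constant-factor guarantee needs an additive term of the kind used by Ding and Ye. The time needed for such a guarantee is governed by $\epsilon^{-\rho/2}$.

Three gaps remain. The exponents $1/401$ and $35$ are far apart. For purely additive error with $\rho<4$, we only place the exponent between $\rho/2$ and $\rho$. Finally, our bound on the degree of the polynomial in Theorem 1 grows quickly with $\rho$, so the algorithm is of theoretical interest. By analogy with graphs of bounded degree (Grohe, Neuen and Schweitzer 2018), one may ask for the running time $n^{\operatorname{poly}(\rho)}$.

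## Appendix

The next lemma is known, and its right-hand inequality is due to Araki and Yamagami (1981). We include a proof for completeness.

**Lemma 6.** *The inequalities (2) hold.*

*Proof.* Procrustes analysis gives
$$\min_R\|M-RM'\|_F^2=\|M\|_F^2+\|M'\|_F^2-2\|MM'^T\|_*.$$
By polar decomposition, $|M|=O^TM$ and $|M'|=O'^TM'$ for matrices $O,O'$ of operator norm at most 1. Hence $\operatorname{tr}(|M||M'|)=\operatorname{tr}(O^TMM'^TO')\le\|MM'^T\|_*$. This proves the left inequality.

Let $H,H'$ be symmetric matrices with orthonormal eigenvectors $u_i,u'_j$ and eigenvalues $\alpha_i,\alpha'_j$. Then
$$\big\||H|-|H'|\big\|_F^2=\sum_{i,j}(|\alpha_i|-|\alpha'_j|)^2\langle u_i,u'_j\rangle^2\le\|H-H'\|_F^2 .$$
Take $H=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, and build $H'$ in the same way from $RM'$. The lower right blocks of $|H|$ and $|H'|$ are $|M|$ and $|M'|$, and $\|H-H'\|_F^2=2\|M-RM'\|_F^2$. This proves the right inequality. ∎

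## References

* Akutsu, T. 1998. On determining the congruence of point sets in $d$ dimensions. *Computational Geometry* 9.
* Allair, C., and Vigneron, A. 2020. Pattern matching in doubling spaces. arXiv:2012.10919.
* Araki, H., and Yamagami, S. 1981. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
* Arora, S.; Babai, L.; Stern, J.; and Sweedyk, Z. 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS* 54.
* Arvind, V., and Rattan, G. 2016. The parameterized complexity of geometric graph isomorphism. *Algorithmica* 75.
* Babai, L. 2016. Graph isomorphism in quasipolynomial time. *STOC*.
* Babai, L.; Cameron, P. J.; and Pálfy, P. P. 1982. On the orders of primitive groups with restricted nonabelian composition factors. *J. Algebra* 79.
* Barman, S. 2015. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*.
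* Cabello, S.; Giannopoulos, P.; Knauer, C.; and Rote, G. 2008. Matching point sets with respect to the Earth Mover's Distance. *Computational Geometry* 39.
* Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
* Carlsson, G., and Mémoli, F. 2010. Characterization, stability and convergence of hierarchical clustering methods. *JMLR* 11.
* Cohen, S., and Guibas, L. 1999. The Earth Mover's Distance under transformation sets. *ICCV*.
* Ding, H.; Liu, W.; and Ye, M. 2022. A data-dependent approach for high dimensional (robust) Wasserstein alignment. arXiv:2209.02905.
* Ding, H., and Xu, J. 2017. FPTAS for minimizing the Earth Mover's Distance under rigid transformations and related problems. *Algorithmica* 78.
* Ding, H., and Ye, M. 2019. On geometric alignment in low doubling dimension. *AAAI*; arXiv:1811.07455.
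* Gao, S. 2026. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.
* Gowers, W. T. 2008. Quasirandom groups. *Combin. Probab. Comput.* 17.
* Grohe, M., and Neuen, D. 2024. Isomorphism for tournaments of small twin width. *ICALP*.
* Grohe, M.; Neuen, D.; and Schweitzer, P. 2018. A faster isomorphism test for graphs of small degree. arXiv:1802.04659.
* Klein, O., and Veltkamp, R. C. 2005. Approximation algorithms for computing the Earth Mover's Distance under transformations. *ISAAC*.
* Luks, E. M. 1982. Isomorphism of graphs of bounded valence can be tested in polynomial time. *JCSS* 25.
* Moshkovitz, D., and Raz, R. 2010. Two-query PCP with subconstant error. *J. ACM* 57.
* OpenAI. 2026. Research report, Chapter 7, Corollary 15, as stated in Gao (2026).
* Schaefer, T. J. 1978. The complexity of satisfiability problems. *STOC*.
* Seidman, S. B. 1983. Network structure and minimum degree. *Social Networks* 5.
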